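# CUBIC CONVERGENCE AND THE EXACT R-ORDER OF THE MODIFIED POWELL–ZANGWILL METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study He's modification of the Powell–Zangwill method, with exact line searches, for a uniformly convex function of $n\ge2$ variables whose Hessian matrix satisfies a Lipschitz condition at the minimum point. The known rate is quadratic for every $n(2n+1)$ line searches. Without changing the method or the assumptions, we prove that the rate is cubic for the same number of line searches, the error being measured after the first search of each iteration. We also prove that the worst-case R-order per iteration is exactly the positive root of $\tau^n=2\tau+1$. This order is attained for a function which is a cubic polynomial near its minimum point. For $n\ge3$, the exponent three cannot be raised in an estimate that is uniform in the starting point.

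## § 1. Introduction

The methods of Powell [1] and Zangwill [2] build conjugate directions from line searches alone. For an algorithm model containing both, Toint and Callier [3] obtained $n$-iteration superlinear convergence under hypotheses on the generated points. He [4] introduced a variant, the PZM method, which needs no such hypotheses. An iteration consists of $2n+1$ line searches, and the main theorem of [4] states that
$$\|x^{k+n}-x^*\|\le c\|x^k-x^*\|^2 \tag{1.1}$$
if $f$ is uniformly convex and its Hessian matrix is Lipschitz at the minimum point $x^*$. Hence the R-order is at least $2^{1/n}$. We know of no better rate for this method.

The proof of (1.1) compares $f$ with its quadratic approximation, as Cohen [5] did for conjugate gradient methods. Stoer [6] gave general conditions under which quadratic termination implies $n$-step quadratic convergence. Ritter [7] and Best [8] obtained $(n+1)$-step cubic convergence for methods that use gradients, by inserting special accelerating steps. Without such steps, finer estimates are hard to obtain because successive directions may become nearly dependent. Powell [9] discussed this difficulty for variable metric methods, and Xu and Hu [10] recently disproved a three-step product estimate for the BFGS method. Griewank, Schlenkrich and Walther [11] overcame it for a secant update that uses adjoint derivatives.

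This paper determines the worst-case R-order of the PZM method under the assumptions of [4]. Let $t_1^k$ be the point reached by the first search of iteration $k$. We prove that
$$\|t_1^{k+n}-x^*\|\le c\|t_1^k-x^*\|^3 ,$$
and that the R-order of $\{x^k\}$ is at least the positive root $\tau_n$ of
$$\tau^n=2\tau+1. \tag{1.2}$$
For every $n\ge2$ we construct runs whose R-order equals $\tau_n$. Note that $\tau_n>3^{1/n}$. For example, $\tau_2=1+\sqrt2$ and $\tau_3=(1+\sqrt5)/2$, where (1.1) gives $2^{1/2}$ and $2^{1/3}$.

Section 2 recalls the method. In section 3 we show that the inner products of any one direction with its successors satisfy a perturbed linear recurrence. We enclose the solutions in convex sets and control the lengths and areas in these sets, so that no independence of the variable directions is needed. Section 4 gives the rates, and section 5 shows that they are sharp.

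## § 2. PZM Method

Let $n\ge2$. Vector norms are Euclidean and matrix norms are spectral. The following assumptions are those of [4].

**Assumption 1.** *$f\in C^2(R^n)$, and $mI\le\nabla^2f(x)\le MI$ for all $x$, where $0<m\le M$.*

**Assumption 2.** *$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le L\|x-x^*\|$ for all $x$, where $x^*$ is the minimum point of $f$.*

Write $S(f,x,d)$ for the minimum point of $f$ on the line $x+Rd$. The method is as follows.

Step 1. Take a point $x^0$, linearly independent fixed directions $e_1,\dots,e_n$, and nonzero variable directions $p^1_1,\dots,p^1_n$. Put $k=1$.

Step 2. Put $t^k_1=S(f,x^{k-1},p^k_n)$.

Step 3. Put $t^k_{i+1}=S(f,t^k_i,e_i)$ for $i=1,\dots,n$.

Step 4. Put $t^k_{n+i+1}=S(f,t^k_{n+i},p^k_i)$ for $i=1,\dots,n$.

Step 5. Put $x^k=t^k_{2n+1}$, $p^{k+1}_i=p^k_{i+1}$ for $i<n$, and $p^{k+1}_n=x^k-t^k_1$. Increase $k$ by one and return to Step 2.

A run is *nonterminating* if it never reaches $x^*$. Only such runs need to be considered. We write
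$$y_k=t^k_1,\quad w_k=t^k_{n+1},\quad \varepsilon_k=\|y_k-x^*\|,\quad \xi_k=\|x^k-x^*\|,\quad q_k=\|x^k-y_k\|.$$

Let $A=\nabla^2f(x^*)$. The method commutes with invertible affine changes of variables (cf. [4, Lemma 2]). The substitution $x\mapsto x^*+A^{-1/2}x$ preserves both assumptions and changes distances by factors bounded in terms of $m$ and $M$. In the proofs we therefore suppose that
$$x^*=0,\qquad A=I,\qquad \|e_i\|=1.$$
Then $\Delta=|\det(e_1,\dots,e_n)|$ is the conjugacy $\Delta_A(e_1,\dots,e_n)$ of [4].

Unless otherwise stated, the constants $C\ge 1$ and those implied by $O(\cdot)$ and $\lesssim$ depend only on $m,M,L,n,\Delta$. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$. For a unit vector $u$, let $P_u=I-uu^T$.

**Lemma 1.** (i) *If $f(z')\le f(z)$, then $\|z'\|\lesssim\|z\|$. In particular, $\varepsilon_{k+1}\lesssim\xi_k\lesssim\varepsilon_k$.*

(ii) *If $\|u\|=1$ and $z'=S(f,z,u)$, then $u^Tz'=O(\|z'\|^2)$ and $z'=P_uz+O(\|z\|^2)$.*

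(iii) *$q_k\asymp\varepsilon_k$, and $\varepsilon_k\to0$.*

*Proof.* (i) Use $m\|z\|^2\le2(f(z)-f(0))\le M\|z\|^2$.

(ii) We have $u^T\nabla f(z')=0$, $\nabla f(z')=z'+O(\|z'\|^2)$ and $z'=P_uz+(u^Tz')u$.

(iii) Let $d_1,\dots,d_n$ be the lengths of the steps in Step 3. The $i$-th step lowers $f$ by at least $md_i^2/2$. Since $e_i^T\nabla f(t^k_{i+1})=0$, we have $|e_i^T\nabla f(y_k)|\le M\sum_l d_l$ for every $i$. Hence $m\varepsilon_k\le\|\nabla f(y_k)\|\lesssim\sum_l d_l$. By descent and convexity,
$$\varepsilon_k^2\lesssim f(y_k)-f(w_k)\le f(y_k)-f(x^k)\le M\varepsilon_kq_k .$$
Thus $\varepsilon_k\lesssim q_k$ and $\sum_k\varepsilon_k^2<\infty$. The bound $q_k\lesssim\varepsilon_k$ follows from (i). ∎

So all directions in a nonterminating run are nonzero. Put
$$u_{i-n}=p^1_i/\|p^1_i\|\quad(1\le i\le n),\qquad u_k=(x^k-y_k)/q_k\quad(k\ge1).$$
The method passes from $w_k$ to $y_{k+1}$ by $n+1$ searches, along $u_{k-n},\dots,u_k$ in this order. Let $z_{jk}$ be the point reached here by the search along $u_j$, and let $\alpha_{jk}u_j$ be the step made in that search. Then
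$$z_{k-1,k}=x^k,\qquad z_{kk}=y_{k+1},\qquad \|z_{jk}\|+|\alpha_{jk}|\lesssim\varepsilon_k\quad(k-n\le j\le k).$$
We also put $z_{00}=y_1$.

## § 3. Estimates for the Search Directions

**Definition 1.** *Let $G_{jl}=u_j^Tu_l$. We denote by $N(j,k)$ the strictly upper triangular part of the Gram matrix of $u_j,\dots,u_k$.*

**Lemma 2.** *For $k\ge1$ and $k-n\le j\le r\le k$,*
$$u_j^Tz_{rk}=\sum_{j<l\le r}\alpha_{lk}G_{jl}+O(\|z_{jk}\|^2). \tag{3.1}$$
*For $0\le j<k\le j+n$,*
$$q_kG_{jk}=\sum_{j<l<k}(\alpha_{lk}-\alpha_{l,k-1})G_{jl}+O(\|z_{j,k-1}\|^2). \tag{3.2}$$

*Proof.* Since $z_{rk}=z_{jk}+\sum_{j<l\le r}\alpha_{lk}u_l$, Lemma 1(ii) gives (3.1). It also gives (3.1) for $j=r=k=0$. Apply (3.1) to both terms of $q_ku_k=z_{k-1,k}-z_{k-1,k-1}$. As $\|z_{jk}\|\lesssim\|z_{j,k-1}\|$ by descent, (3.2) follows. ∎

**Lemma 3.** *For $k\ge1$ and every square matrix $N'$ of order $n+1$ and rank at most one,*
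$$\xi_k\lesssim\varepsilon_k\big(\|N(k-n,k-1)\|+\varepsilon_k\big), \tag{3.3}$$
$$\varepsilon_{k+1}\lesssim\varepsilon_k\big(\|N(k-n,k)-N'\|+\varepsilon_k\big). \tag{3.4}$$

*Proof.* Let $r$ be $k-1$ or $k$. The matrix $U=(u_{k-n},\dots,u_r)$ has $\nu=n$ or $\nu=n+1$ columns, respectively. Put
$$N=N(k-n,r),\qquad B=I+N^T,\qquad W=P_{u_r}\cdots P_{u_{k-n}}.$$
By Lemma 1, $z_{rk}=Ww_k+O(\varepsilon_k^2)$. It therefore suffices to prove that $\|W\|\lesssim\|N-N'\|$ whenever $\operatorname{rank}N'\le\nu-n$.

When the projections are applied successively to a vector $z$, the vector $\alpha$ of step lengths satisfies $B\alpha=-U^Tz$. This gives the usual Gauss–Seidel formula $W=I-UB^{-1}U^T$. Also $B-U^TU=-N$. Thus $W$ and $-N$ are the two Schur complements of
$$\begin{pmatrix}B&U^T\\U&I_n\end{pmatrix}.$$
The matrix $B$ is unit triangular with entries bounded by one, so $\|B^{-1}\|\lesssim1$. Comparing the two block eliminations, we obtain
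$$\operatorname{diag}(I_\nu,W)=X\operatorname{diag}(N,I_n)\,Y,\qquad \|X\|,\|Y\|\lesssim1 .$$
The right side is within $C\|N-N'\|$ of a matrix of rank at most $\nu$. Since $\|W\|\le1$, the $(\nu+1)$-th singular value of the left side is $\|W\|$. This proves the assertion. ∎

The coefficients in (3.2) do not depend on $j$. We can therefore treat all $j$ with one sequence of convex sets.

**Definition 2.** *For $k\ge1$, define $T_k:R^{k-1}\to R^k$ by*
$$T_kv=(v,\varphi_k(v)),\qquad \varphi_k(v)=\frac1{q_k}\sum_{l=\max(1,k-n)}^{k-1}(\alpha_{lk}-\alpha_{l,k-1})v_l .$$
*Let $\delta_k=(0,\dots,0,1)\in R^k$. Starting from $K_0=R^0=\{0\}$ and $\Gamma_0=\varepsilon_1^{-1/2}$, put*
$$K_k=\operatorname{conv}\Big(T_kK_{k-1}\cup\Big\{\pm\frac{\delta_k}{\varepsilon_k\Gamma_{k-1}}\Big\}\Big),$$
$$\Gamma_k=\max_{v\in K_k}\|v\|,\qquad D_k=\max_{v,v'\in K_k}\|v\wedge v'\|,\qquad b_k=\varepsilon_k\Gamma_k .$$
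*Here $\|v\wedge v'\|$ is the area of the parallelogram spanned by $v$ and $v'$.*

The sets $K_k$ are compact, convex and symmetric. We have $\Gamma_1=\Gamma_0$, $b_1=\varepsilon_1^{1/2}$ and $D_1=0$.

**Lemma 4.** *For $k\ge1$ we have $\Gamma_k\ge\Gamma_{k-1}$, and*
$$b_k\Gamma_{k-1}\ge1,\qquad \varepsilon_k\le b_k^2,\qquad \varepsilon_k\le b_kb_{k+1}, \tag{3.5}$$
$$b_{k+1}\lesssim b_k,\qquad \varepsilon_kD_k\le C^k. \tag{3.6}$$

*Proof.* Monotonicity follows from $\|T_kv\|\ge\|v\|$. The two points added to $K_k$ give $b_k\Gamma_{k-1}\ge1$. Hence both $b_k$ and $b_{k+1}$ are at least $1/\Gamma_k=\varepsilon_k/b_k$, which proves (3.5).

By Lemma 1, $\|T_{k+1}\|\lesssim\varepsilon_k/\varepsilon_{k+1}$. Therefore $b_{k+1}\lesssim b_k+1/\Gamma_k\le2b_k$.

The matrix $T_{k+1}^TT_{k+1}$ is the identity plus a positive semidefinite matrix of rank at most one. So $T_{k+1}$ multiplies areas by at most $\|T_{k+1}\|$. Moreover, $\|T_{k+1}v\wedge\delta_{k+1}\|=\|v\|$. Area is convex in each of its two arguments, and so
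$$\varepsilon_{k+1}D_{k+1}\le\max(C\varepsilon_kD_k,\,1).$$
This completes the proof of (3.6). ∎

For $j\ge0$, put
$$\mu_j=\varepsilon_{j+1}^2\Gamma_j+\xi_{j+1}b_{j+1}. \tag{3.7}$$
Lemmas 1(i) and 4 give
$$\mu_j\lesssim\varepsilon_{j+1}b_{j+1},\qquad \varepsilon_lb_l\lesssim\mu_j\quad(j+2\le l\le j+n+1). \tag{3.8}$$
In particular, $\mu_i\lesssim\mu_j$ for $j\le i\le j+n$.

For $0\le i\le k$, let $g_{ik}\in R^k$ have $l$-th coordinate $G_{il}$ if $l>i$, and zero otherwise.

**Lemma 5.** *If $0\le j\le i<k\le j+n$, then $g_{ik}\in C\mu_jK_k$.*

*Proof.* By (3.2), for $i<l\le k$,
$$g_{il}=T_lg_{i,l-1}+O(\|z_{i,l-1}\|^2/\varepsilon_l)\,\delta_l .$$
The last term belongs to $C\|z_{i,l-1}\|^2\Gamma_{l-1}K_l$. We have
$$\|z_{i,l-1}\|^2\Gamma_{l-1}\lesssim\begin{cases}\varepsilon_{i+1}^2\Gamma_i,& l=i+1,\\ \xi_{i+1}b_{i+1},& l=i+2,\\ \varepsilon_{l-1}b_{l-1},& l\ge i+3.\end{cases}$$
By (3.7) and (3.8), each of these is $O(\mu_i)$, hence $O(\mu_j)$. Now $g_{ii}=0$, $T_lK_{l-1}\subset K_l$, and there are at most $n$ steps. The assertion follows by convexity. ∎

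**Lemma 6.** *For every $j\ge0$,*
$$\xi_{j+n}\lesssim\varepsilon_{j+n}\Gamma_{j+n-1}\,\mu_j, \tag{3.9}$$
$$b_{j+n+1}\le C^{j+1}\mu_j. \tag{3.10}$$

*Proof.* Put $k=j+n$. Lemma 5 gives $\|N(j,k-1)\|\lesssim\mu_j\Gamma_{k-1}$. By (3.5) and (3.8), also $\varepsilon_k\le\varepsilon_kb_k\Gamma_{k-1}\lesssim\mu_j\Gamma_{k-1}$. Thus (3.9) follows from (3.3).

We prove (3.10) in three parts. Apart from zero entries, the rows of $N(j,k)$ are the vectors $g_{ik}$ with $j\le i<k$. They all lie in $C\mu_jK_k$.

(a) The Gram matrix of the $n+1$ unit vectors $u_j,\dots,u_k$ is singular. Hence it is not strictly diagonally dominant, and some off-diagonal entry has modulus at least $1/n$. So one of the vectors $g_{ik}$, which we call $g$, satisfies $\|g\|\ge1/n$. Consequently
$$1/\Gamma_k\lesssim\mu_j. \tag{3.11}$$

(b) Choose $h\in K_k$ with $\|h\|=\Gamma_k$. The distance of each $g_{ik}$ from the line $Rh$ is
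$$\|g_{ik}\wedge h\|/\Gamma_k\lesssim\mu_jD_k/\Gamma_k .$$
Thus $N(j,k)$ is within $C\mu_jD_k/\Gamma_k$ of a matrix of rank at most one. By (3.4), (3.6) and (3.8),
$$(\varepsilon_{k+1}+\varepsilon_k^2)\Gamma_k\lesssim\mu_j\varepsilon_kD_k+\varepsilon_kb_k\lesssim C^k\mu_j. \tag{3.12}$$

(c) Let $a\in R^k$ have coordinates $\alpha_{lk}$ for $l>j$, and zero otherwise. Then $\|a\|\lesssim\varepsilon_k$, and (3.1) with $r=k$ gives $|a^Tg|\lesssim\varepsilon_{k+1}+\varepsilon_k^2$. Write any $v\in K_k$ as $v=tg+v'$ with $v'\perp g$. Then
$$|t|\le n\Gamma_k,\qquad \|v'\|=\|v\wedge g\|/\|g\|\lesssim\mu_jD_k .$$
By (3.12) and (3.6), $|a^Tv|\lesssim C^k\mu_j$. Furthermore,
$$q_{k+1}\varphi_{k+1}(v)=\sum_{l=j+1}^k\alpha_{l,k+1}v_l-a^Tv=O(\varepsilon_{k+1}\Gamma_k)-a^Tv .$$
Using (3.12) again, we get $\varepsilon_{k+1}\|T_{k+1}v\|\lesssim C^k\mu_j$.

The two points added to $K_{k+1}$ have norm $1/(\varepsilon_{k+1}\Gamma_k)$, which is $O(\mu_j/\varepsilon_{k+1})$ by (3.11). Hence $b_{k+1}\lesssim C^k\mu_j$. This is (3.10), with a larger $C$. ∎

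## § 4. Convergence Rate

**Theorem 1.** *Let $n\ge2$ and let $f$ satisfy Assumptions 1 and 2. There is a constant $c$, depending only on $m,M,L,n,\Delta$, such that every nonterminating run of the PZM method satisfies, for all $k\ge1$,*
$$\|t_1^{k+n-1}-x^*\|\le c\|t_1^k-x^*\|^2, \tag{4.1}$$
$$\|t_1^{k+n}-x^*\|\le c\|t_1^k-x^*\|^2\,\|t_1^{k+1}-x^*\|, \tag{4.2}$$
$$\|t_1^{k+n}-x^*\|\le c\|t_1^k-x^*\|^3. \tag{4.3}$$

*Proof.* The part of a run that begins with iteration $k$ is again a run, with the same constants. So we may take $k=1$. Since $b_1=\varepsilon_1^{1/2}$, (3.6) and (3.8) give
$$b_n\lesssim\varepsilon_1^{1/2},\qquad \mu_0\lesssim\varepsilon_1^{3/2},\qquad \mu_1\lesssim\varepsilon_1^{1/2}\varepsilon_2 .$$
By (3.5) and (3.10),
$$\varepsilon_n\le b_nb_{n+1}\lesssim b_n\mu_0\lesssim\varepsilon_1^2,$$
$$\varepsilon_{n+1}\le b_{n+1}b_{n+2}\lesssim\mu_0\mu_1\lesssim\varepsilon_1^2\varepsilon_2\lesssim\varepsilon_1^3 .\qquad ∎$$

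Exactly $n(2n+1)$ line searches lead from $t_1^k$ to $t_1^{k+n}$. Since $\varepsilon_{k+1}\lesssim\xi_k\lesssim\varepsilon_k$, inequality (4.1) already implies (1.1), and (4.3) implies $\xi_{k+n+1}\lesssim\xi_k^3$.

To find the R-order, we follow the sets $K_k$ along the whole run. Recall that the R-order of $\{x^k\}$ is the supremum of the numbers $p>1$ for which $\limsup_k\xi_k^{1/p^k}<1$; see [12].

**Theorem 2.** *Let $n\ge2$, let $f$ satisfy Assumptions 1 and 2, and let $\tau_n$ be the positive root of (1.2). For every nonterminating run of the PZM method there is $\lambda\in(0,1)$ such that*
$$\|x^k-x^*\|\le\lambda^{\tau_n^k} \tag{4.4}$$
*for all sufficiently large $k$. In particular, the R-order is at least $\tau_n$.*

*Proof.* In this proof, constants may depend on the run. Put
$$a_k=-\log\varepsilon_k,\qquad \eta_j=-\log\mu_j,\qquad H_J=\sum_{j=0}^J\eta_j .$$

(i) We first derive a recurrence for $H_J$. Let $j\ge n+1$. In the first term of (3.7), bound one factor $\varepsilon_{j+1}$ by $b_{j+1}b_{j+2}$. In the second term, use (3.9) with $j+1-n$ in place of $j$. Since $\Gamma_j=b_j/\varepsilon_j$, this gives
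$$\mu_j\lesssim\frac{\varepsilon_{j+1}}{\varepsilon_j}\,b_jb_{j+1}(b_{j+2}+\mu_{j-n+1}).$$
By (3.10),
$$\eta_j\ge a_{j+1}-a_j+\eta_{j-n-1}+\eta_{j-n}+\eta_{j-n+1}-O(j).$$
Sum over $n+1\le j\le J$. The differences $a_{j+1}-a_j$ telescope, and we get
$$H_J\ge a_{J+1}+H_{J-n-1}+H_{J-n}+H_{J-n+1}-O(J^2).$$
By (3.5) and (3.10), $a_{J+1}\ge\eta_{J-n}+\eta_{J-n+1}-O(J)$. Therefore, for some $\beta>0$,
$$H_J\ge H_{J-n}+2H_{J-n+1}-\beta J^2\qquad(J\ge n+1). \tag{4.5}$$

(ii) By Lemma 1 and (4.3), for large $k$ we have
$$a_{k+n}\ge2a_k>0,\qquad a_k\le a_{k+1}+O(1). \tag{4.6}$$
Thus $a_k$ grows at least exponentially. By (3.6) and (3.8), $\eta_j\ge a_{j+1}-O(j)$. Hence $\hat H_J=H_J-\beta J^2$ is positive for large $J$.

For large $J$ we also have $(J-n)^2+2(J-n+1)^2\ge2J^2$, so (4.5) yields
$$\hat H_J\ge\hat H_{J-n}+2\hat H_{J-n+1}.$$
Choose $\gamma>0$ such that $\hat H_J\ge\gamma\tau_n^J$ at $n$ consecutive large indices. By (1.2) and induction, this holds at all later indices. So $H_J\ge\gamma\tau_n^J$ for large $J$.

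(iii) The inequality $\varepsilon_k\le b_k^2$ and (3.10) give $2\eta_j\le a_{j+n+1}+O(j+1)$. By (4.6), $\sum_{k\le K}a_k=O(a_K)$ as $K\to\infty$. Consequently
$$\gamma\tau_n^J\le H_J\le O(a_{J+n+1})+O(J^2).$$
Thus $a_k\ge\gamma'\tau_n^k$ for some $\gamma'>0$ and all large $k$. Since $\xi_k\lesssim\varepsilon_k$, (4.4) follows. ∎

## § 5. Sharpness of the Rate

**Theorem 3.** *For every $n\ge2$ there is a $C^\infty$ function $f$ which satisfies Assumptions 1 and 2 and is a cubic polynomial near $x^*=0$, together with fixed directions, initial variable directions and a vector $\bar y$, with the following property. For all sufficiently small $s>0$, the run from $x^0=s\bar y$ is nonterminating, $\varepsilon_1\asymp s$, and*
$$\varepsilon_{k+n}\asymp\varepsilon_k\,\varepsilon_{k+1}^2\qquad(k\ge1), \tag{5.1}$$
*with constants independent of $k$ and $s$. Each of these runs has R-order exactly $\tau_n$.*

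*If $n\ge3$, then also $\varepsilon_{n+1}\ge c'\varepsilon_1^3$ with $c'>0$ independent of $s$. Hence for $n\ge3$ the exponent in (4.3) cannot be increased.*

*Proof.* We arrange that the numbers $G_{jl}$ are, up to scaling and small errors, determinants of pairs of plane vectors which run periodically through $n+1$ lines. Arrays of this form are familiar from Coxeter's frieze patterns [13].

(i) *The function and the fixed directions.* Let $v_1,\dots,v_n$ be the standard basis. Subscripts of $v_i$ and of the coordinates $x_i$ are read modulo $n$. Put
$$f(x)=\tfrac12\|x\|^2+\chi(x/\rho)\sum_{i=1}^nx_ix_{i+1}^2 ,$$
where $\chi$ is smooth, has compact support and equals one near $0$. The Hessian matrix of the second term is uniformly $O(\rho)$. Fix $\rho$ so small that Assumption 1 holds. Assumption 2 holds as well, with $x^*=0$ and $A=I$. Near $0$ we have $\nabla f(x)=x+Q(x)$, where $Q$ is homogeneous quadratic and
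$$v_{i-1}^TQ(\pm v_i)=1. \tag{5.2}$$
By descent, the run stays in this neighbourhood when $s$ is small.

Choose independent directions $e_1,\dots,e_n$ such that $E=P_{e_n}\cdots P_{e_1}$ satisfies
$$v_{i-1}^TEv_i\ne0\quad\text{for all }i. \tag{5.3}$$
A generic choice will do. Indeed, each left side is a rational function of the unnormalized directions, and it equals $-1/2$ when all of them are $v_{i-1}+v_i$.

(ii) *The induction hypothesis.* Let $\theta>0$ be small and put $\theta_k=2^{-k}\theta$. We first fix $\theta$, and then take $s$ small in terms of $\theta$. Implied constants are independent of $k,\theta,s$.

Let $\ell_l$ be the line through the origin of $R^2$ at angle $\pi l/(n+1)$, so that $\ell_{l+n+1}=\ell_l$. Write $[h,h']=\det(h,h')$. We construct successively nonzero vectors $h_l\in R^2$ and nonzero numbers $c_j$, for $l,j\ge1-n$, and put
$$\kappa_l=\|h_{l-1}\|/\|h_l\|,\qquad \omega_j=|c_j|\,\|h_j\| .$$
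At stage $k\ge1$ we have $y_k\neq0$, the $h_l$ with $l\le k$ and the $c_j$ with $j<k$ are defined, and the following hold.

(a) For $l<k$, $u_l$ is within $\sqrt\theta$ of $v_l$ or $-v_l$. For $l\le k$, the angle between $Rh_l$ and $\ell_l$ is at most $\sqrt\theta$.

(b) $\kappa_l\le\theta_l$ for $1-n<l\le k$, and $\omega_j\le\theta_j^2\omega_{j-1}$ for $1-n<j<k$.

(c) For $k-n\le j<k$,
$$-u_j^Ty_k/\varepsilon_k=(1+O(\theta_k))\,c_j[h_j,h_k],$$
$$G_{jl}=(1+O(\theta_k))\,c_j[h_j,h_l]\qquad(j<l<k).$$

(d) $\varepsilon_k\asymp\omega_{k-1}\|h_k\|$ and $\varepsilon_k\le\theta_k\omega_{k-2}\|h_{k-1}\|$.

By (a), $|c_j[h_j,h_l]|\asymp\omega_j\|h_l\|$ whenever $0<l-j\le n$.

The newest number $c_{k-1}$ is always defined by the following rule. Suppose that (a) holds and $y_k/\varepsilon_k=\pm v_k+O(\sqrt\theta)$. The equation $u_{k-1}^T\nabla f(y_k)=0$ and (5.2) give $|u_{k-1}^Ty_k|\asymp\varepsilon_k^2$. Define $c_{k-1}$ by
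$$c_{k-1}[h_{k-1},h_k]=-u_{k-1}^Ty_k/\varepsilon_k. \tag{5.4}$$
Then (c) holds without error for $j=k-1$, and the first relation in (d) holds.

(iii) *The first stage.* For $1-n\le l\le1$, take $h_l\in\ell_l$ of length $\theta^{2(1-l)}$. Choose $c_{1-n}$ with $c_{1-n}[h_{1-n},h_1]=1$. For $1-n<j<0$, choose $c_j$ with $\omega_j=\theta^3\omega_{j-1}$.

Consider the symmetric matrix with unit diagonal and entries $c_j[h_j,h_l]$ for $1-n\le j<l\le0$. It equals $I+O(\theta^2)$. Take the columns of its positive square root as the initial directions $u_{1-n},\dots,u_0$. They have this Gram matrix, and $u_l=v_l+O(\theta^2)$. Define $\bar y$ by
$$-u_j^T\bar y=c_j[h_j,h_1]\quad(1-n\le j<0),\qquad u_0^T\bar y=0 .$$
Then $\bar y=-v_1+O(\theta^2)$, and Lemma 1(ii) gives $y_1=s\bar y+O(s^2)$. For small $s$, (c) therefore holds for $j<0$. Define $c_0$ by (5.4). Since $\omega_0\asymp\varepsilon_1\asymp s$, the remaining conditions also hold for small $s$.

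(iv) *From stage $k$ to stage $k+1$.* The estimates of Lemmas 1–3 for iteration $k$ are available, because $y_k\ne0$.

By (b) and (c), each number $|u_j^Ty_k|$ with $k-n<j<k$ is $O(\theta_k^2)$ times $|u_{k-n}^Ty_k|$. The basis $u_{k-n},\dots,u_{k-1}$ is nearly orthonormal, so
$$\omega_{k-n}\|h_k\|\asymp1. \tag{5.5}$$
It follows from (c) and (d) that $\|N(k-n,k-1)\|\lesssim\kappa_k$ and $\varepsilon_k\lesssim\kappa_k$. Together with (3.3), this gives
$$y_k/\varepsilon_k=\pm u_{k-n}+O(\theta_k),\qquad \xi_k\lesssim\kappa_k\varepsilon_k. \tag{5.6}$$
Hence $q_k=(1+O(\theta_k))\varepsilon_k$ and $u_k=\pm u_{k-n}+O(\theta_k)$. Adding the errors from this and the earlier stages, we get $u_k=\pm v_k+O(\theta)$. So $u_k$ satisfies (a).

The remainders in (3.1) satisfy
$$\|z_{jk}\|^2\lesssim\theta_k\varepsilon_k\omega_j\|h_{k-1}\|\qquad(k-n\le j<k). \tag{5.7}$$
For $j\le k-2$ this follows from $\|z_{jk}\|\lesssim\varepsilon_k$, (b) and (d). For $j=k-1$ it follows from
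$$\xi_k^2\lesssim\kappa_k^2\varepsilon_k^2\asymp\kappa_k\varepsilon_k\omega_{k-1}\|h_{k-1}\| .$$
Now (3.1) gives $|u_j^Tx^k|\lesssim\varepsilon_k\omega_j\|h_{k-1}\|\le\theta_k\varepsilon_k\omega_j\|h_k\|$. Since $q_kG_{jk}=u_j^Tx^k-u_j^Ty_k$, we obtain
$$G_{jk}=(1+O(\theta_k))\,c_j[h_j,h_k]\qquad(k-n\le j<k). \tag{5.8}$$

Next we estimate the last two steps before $y_{k+1}$. We have $w_k=Ey_k+O(\varepsilon_k^2)$ and $x^k=w_k+\sum_{l=k-n}^{k-1}\alpha_{lk}u_l$. Taking the inner product with $u_{k-1}$ gives
$$\alpha_{k-1,k}=-u_{k-1}^TEy_k+O(\theta_k\varepsilon_k).$$
By (a), (5.3) and (5.6), $|\alpha_{k-1,k}|\asymp\varepsilon_k$. Also $|\alpha_{kk}|\lesssim\xi_k\lesssim\kappa_k\varepsilon_k$. The angle between $Rh_{k-1}$ and $Rh_k$ is bounded away from zero, so the vector
$$h=\alpha_{k-1,k}h_{k-1}+\alpha_{kk}h_k$$
satisfies $\|h\|\asymp\varepsilon_k\|h_{k-1}\|$.

Apply (3.1) with $r=k$. The terms with $l\le k-2$ are $O(\theta_k\omega_j\|h\|)$ by (b) and (c). So is the remainder, by (5.7). For the terms with $l=k-1,k$ we use (c) and (5.8). This gives
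$$u_j^Ty_{k+1}=c_j[h_j,h]+O(\theta_k\omega_j\|h\|)\qquad(k-n\le j<k). \tag{5.9}$$
For $j=k-1$ the term with $l=k-1$ is absent, in agreement with $[h_{k-1},h_{k-1}]=0$.

The basis $u_{k-n+1},\dots,u_k$ is nearly orthonormal, and $u_k^Ty_{k+1}=O(\varepsilon_{k+1}^2)$. Hence (5.9) implies
$$\varepsilon_{k+1}\lesssim\omega_{k-n+1}\|h\|\lesssim\theta_k^2\omega_{k-n}\|h\| .$$
Insert this in (5.9) with $j=k-n$. We find that the angle between $Rh$ and $Rh_{k-n}$ is $O(\theta_k)$. Since $\ell_{k+1}=\ell_{k-n}$, adding the errors from the earlier stages shows that the angle between $Rh$ and $\ell_{k+1}$ is $O(\theta)$.

For $k-n<j<k$, the main term in (5.9) therefore has modulus comparable to $\omega_j\|h\|$. In particular, $\varepsilon_{k+1}\asymp\omega_{k-n+1}\|h\|>0$. Put $h_{k+1}=-h/\varepsilon_{k+1}$. Then (a) holds at stage $k+1$, and (5.8) and (5.9) give (c) for $j<k$. Moreover, by (5.5),
$$\kappa_{k+1}\asymp\frac{\omega_{k-n+1}}{\omega_{k-n}}\lesssim\theta_k^2,\qquad \frac{\varepsilon_{k+1}}{\varepsilon_k}\asymp\frac{\|h_{k-1}\|}{\|h_{k+1}\|}=\kappa_k\kappa_{k+1}. \tag{5.10}$$

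The inner products of $y_{k+1}/\varepsilon_{k+1}$ with $u_{k-n+2},\dots,u_k$ are $O(\theta)$. So this unit vector is $\pm v_{k+1}+O(\sqrt\theta)$, and rule (5.4) defines $c_k$. By (d) and (5.10),
$$\omega_k/\omega_{k-1}\asymp\kappa_k\kappa_{k+1}^2\lesssim\theta_k^3,\qquad \varepsilon_{k+1}\lesssim\theta_k^2\omega_{k-1}\|h_k\| .$$
For small $\theta$, these bounds and (5.10) give (b) and (d) at stage $k+1$.

The constants stay bounded during the induction. All relations written with $\asymp$, and the bounds (5.6) and (5.7), use (c) only through the fact that its factors $1+O(\theta_k)$ lie in $[1/2,2]$. The first relation in (d) is obtained afresh from (5.4) at each stage. For a fixed $j$, one stage replaces the constant $C_j$ in (c) by at most $C(1+C_j)$. Each $j$ occurs in at most $n$ stages, and it enters with the constant of the first stage or with zero. Hence one choice of $\theta$ serves for all $k$.

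(v) *Conclusion.* By (d) and (5.5), $\varepsilon_k\asymp\|h_k\|/\|h_{k+n-1}\|$ for all $k\ge1$. Multiplying $n-1$ consecutive instances of the second relation in (5.10), we get
$$\frac{\varepsilon_{k+n}}{\varepsilon_{k+1}}\asymp\frac{\|h_k\|\,\|h_{k+1}\|}{\|h_{k+n-1}\|\,\|h_{k+n}\|}\asymp\varepsilon_k\varepsilon_{k+1}.$$
This is (5.1).

For a suitable $C$, the numbers $a'_k=C-\log\varepsilon_k$ therefore satisfy $a'_{k+n}\le a'_k+2a'_{k+1}$. By induction, $a'_k\le\beta\tau_n^k$ for some $\beta$ depending on the run. Since $\xi_k\gtrsim\varepsilon_{k+1}$, the R-order is at most $\tau_n$. By Theorem 2 it equals $\tau_n$.

Finally, let $n\ge3$. Then $\kappa_1=\theta^2$ and $\kappa_2\asymp\omega_{2-n}/\omega_{1-n}=\theta^3$. By (5.10) and (5.1),
$$\varepsilon_2\asymp\theta^5\varepsilon_1,\qquad \varepsilon_{n+1}\asymp\theta^{10}\varepsilon_1^3 .$$
Here $\theta$ is fixed, while $\varepsilon_1\to0$ as $s\to0$. This proves the last assertion. ∎

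**Remark.** The proofs of Theorems 1 and 2 use Step 3 only through the inequality $f(y_k)-f(w_k)\ge\sigma\|y_k-x^*\|^2$, with a fixed $\sigma>0$. Both theorems therefore remain true if Step 3 is replaced by any procedure that guarantees this decrease. The constants then depend on $\sigma$ in place of $\Delta$.
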